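\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf A one-hop design for scalable high-order consensus\\ of labeled agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of $n$th-order integrators under static, linear and relative feedback with bounded gains. Serial consensus coordinates such agents over every directed graph with a spanning tree, without retuning, but uses measurements from $n$ hops away. We prove that one hop suffices, for every $n$, when the agents carry distinct positive integer labels. Each agent averages its own relative measurements and applies gains that depend only on $n$ and on its label. The gains decrease with the label, and convergence can be slow. For any prescribed $\eta<1$, a variant tolerates agent-wise model errors of $\mathcal H_\infty$ norm $\eta$ on all these graphs. On connected undirected graphs labeled $1,\dots,N$, another variant converges at a rate of at least $1/(64nN^2)$, which is the order attained by serial consensus on a path. Finally, for local designs that use no labels, we show that the least number of hops is exactly $n$ on directed graphs and $\lceil n/2\rceil$ on undirected graphs.
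\end{abstract}

\section{Introduction}
A distributed controller should keep working when agents are added to the network. First-order consensus does so, since it converges whenever the graph has a spanning tree. Its usual extension to $n$th-order integrators does not. Tegling, Bamieh and Sandberg~\cite{TBS} showed that, for $n\ge3$, fixed gains shared by all agents lose stability in every graph family with vanishing algebraic connectivity. On directed rings this happens already for $n=2$; see also~\cite{Herman}. Stability can be recovered by low-gain design~\cite{Seo}, but the tuning then requires global information about the graph.

Hansson and Tegling~\cite{HT} removed the need for tuning through \emph{serial consensus}, which has the closed loop
\begin{equation}
\Big(\prod_{k=1}^n(sI+L_k)\Big)X(s)=U_{\rm ref}(s).
\label{eq:serial}
\end{equation}
Their main theorem states that \eqref{eq:serial} reaches consensus whenever the graphs of the Laplacians $L_k$ have spanning trees. The feedback is static, relative and of bounded gain. It contains products of up to $n$ Laplacians, however, so it needs data from $n$ hops away. Later work on performance~\cite{HTperf} and on nonlinear and time-varying factors~\cite{HTcomp} keeps this multi-hop structure. Other graph-independent protocols leave the static class, either by exchanging controller states~\cite{SS,Liu} or by adapting the gains~\cite{Li}.

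We show that the $n$ hops can be reduced to one within the static class, provided that the agents are numbered. To see the idea, take $n=3$ and a connected undirected graph with Laplacian $L$. Let agent~$1$ apply no feedback, and let agent $i\ge2$ apply
\begin{equation}
u_i=-[L\ddot x]_i-2\varepsilon_i[L\dot x]_i-\varepsilon_i^2[Lx]_i .
\label{eq:intro}
\end{equation}
Any common value $\varepsilon_i=\varepsilon>0$ destabilizes a long enough string. With $\varepsilon_i=1/(96i^2)$, we will see that the network reaches consensus whatever its size and wherever the agents are placed in it. An agent that joins takes an unused label, and no other gain changes.

Our main result, Theorem~\ref{thm:main}, gives a one-hop design of this kind for every order and every directed graph with a spanning tree. No agent needs to know the graph, a bound on its size, or any label but its own, and no messages are passed. Theorem~\ref{thm:und} gives a faster design for undirected graphs. Theorem~\ref{thm:rob} gives a graph-independent margin against agent-wise model errors on directed graphs, whereas the robustness results of~\cite{HT} assume symmetric Laplacians. Theorem~\ref{thm:hom} shows that the labels cannot be dropped. Without them, the $n$ hops of serial consensus are optimal on directed graphs, and the optimum on undirected graphs is $\lceil n/2\rceil$.

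Stabilization by unequal gains goes back to Fisher and Fuller~\cite{FF}, whose separation of time scales underlies our proof of Theorem~\ref{thm:rob}. Decentralized designs for a given integrator network appear in~\cite{Wan,LS}, and index-dependent gains were used for string stability of platoons in~\cite{KD}. The difference here is that a single bounded sequence of gains is fixed before the graph is chosen. The lower bounds in Theorem~\ref{thm:hom} extend the ring obstructions of~\cite{Herman,TBS} to any number of hops.

Section~\ref{sec:setup} sets up the problem and introduces the design. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:ex} compares them with serial consensus through examples, and Section~\ref{sec:con} concludes. The lemmas are proved in the appendix.

\section{Problem Setup}\label{sec:setup}
We first describe the network and the admissible controllers, and then present the design.

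\subsection{Network model and definitions}
Agents are identified with their labels, which form an arbitrary finite set $\V\subset\{1,2,\dots\}$ of size $N\ge2$. Let $W_{ij}=1$ if agent $i$ measures its state relative to agent $j\ne i$, and $W_{ij}=0$ otherwise. Put $d_i=\sum_jW_{ij}$. The graph is \emph{undirected} if $W=W^T$ and \emph{balanced} if $W\one=W^T\one$. A \emph{chain} is a sequence of agents, each of which measures the next. An agent is a \emph{root} if every other agent has a chain to it.

\begin{ass}\label{ass:tree}
The graph has a spanning tree, that is, the set $R$ of roots is nonempty.
\end{ass}

Roots measure only roots, and $R$ is strongly connected. Unless stated otherwise, Laplacians are scaled so that $L=I-P$, where $P$ is row stochastic and, for $i\ne j$, $P_{ij}>0$ exactly when $W_{ij}=1$. The \emph{averaging Laplacian} has $P_{ij}=W_{ij}/d_i$ if $d_i>0$, and $P_{ii}=1$ if $d_i=0$.

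We call $S\subset\V$ \emph{transient} if it omits at least one root. The Markov chain with transition matrix $P$ leaves such a set almost surely. Hence the principal submatrix $L_S$ has the nonnegative inverse $\sum_{k\ge0}P_S^k$, and
\[
h(S)=\|L_S^{-1}\|_\infty
\]
is the largest expected time to leave $S$. We set $h(\emptyset)=0$, and maxima over the empty set are zero. Every vector $v$ satisfies
\begin{equation}
v_S=\Pi\, v_{\V\setminus S}+L_S^{-1}[Lv]_S,\qquad
\Pi=L_S^{-1}P_{S,\V\setminus S}.
\label{eq:exit}
\end{equation}
The matrix $\Pi$ is nonnegative, and taking $v=\one$ shows that its rows sum to one.

A nondecreasing function $H:\{1,2,\dots\}\to[1,\infty)$ is an \emph{exit bound} for $L$ if $h(S)\le H(|S|)$ for all nonempty transient $S$. Standard random walk arguments give exit bounds that do not involve $N$.

\begin{lemma}\label{lem:H}
Under Assumption~\ref{ass:tree}, the averaging Laplacian has the exit bound
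\begin{enumerate}
\item[(i)] $H(m)=m^{m+1}$ for every graph;
\item[(ii)] $H(m)=md^m$ if all $d_i\le d$;
\item[(iii)] $H(m)=2dm^2$ if the graph is balanced and all $d_i\le d$.
\end{enumerate}
\end{lemma}

\subsection{$n$th-order consensus}
Throughout, $n\ge2$ and the agents obey $x_i^{(n)}=u_i$. The closed loop \emph{achieves consensus} if $x_i^{(k)}(t)-x_j^{(k)}(t)\to0$ for all $i,j$ and $0\le k<n$. We require this for every initial state and every feedforward input with $u_{\rm ref}(t)\to0$. The closed loop has \emph{rate} $\rho$ if it has exactly $n$ poles at the origin and all other poles satisfy $\re s<-\rho$.

To study robustness we also use the perturbed agents
\begin{equation}
(1+\Delta_i(s))\,s^nX_i(s)=U_i(s),
\label{eq:pert}
\end{equation}
where $\Delta_i\in\mathcal{RH}_\infty$ and $\|\Delta_i\|_{\mathcal H_\infty}<1$. This means that $x_i^{(n)}$ is the output of a minimal realization of the stable filter $(1+\Delta_i)^{-1}$ driven by $u_i$.

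\subsection{Control structure and scalable stability}
We use the controller class of~\cite{HT}.

\begin{definition}
The feedback $u=u_{\rm ref}-\sum_{k=0}^{n-1}A_kx^{(k)}$ is \emph{$q$-step implementable} with gain $c$ if, for every $k$, we have $A_k\one=0$, $\|A_k\|_\infty\le c$, and $[A_k]_{ij}=0$ whenever $[I+W+\dots+W^q]_{ij}=0$.
\end{definition}

As in~\cite{TBS}, a design is \emph{scalably stable} over a family of graphs if it achieves consensus on every member. The rule that assigns the gains is fixed in advance and may not use $N$ or other global data. Serial consensus is an $n$-step implementable design that is scalably stable over all graphs satisfying Assumption~\ref{ass:tree}.

\subsection{A one-hop design: graded consensus}
\begin{definition}
Fix numbers $\gamma_1,\gamma_2,\ldots\in(0,1/20]$ and put $\delta_i=\gamma_i^5$. The \emph{graded consensus} controller is
\begin{equation}
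\begin{aligned}
u_i&=u_{{\rm ref},i}-K_i(\tfrac{\rm d}{{\rm d}t})[Lx]_i,\\
K_i(s)&=\delta_i\prod_{k=2}^n(s+\delta_i^k).
\end{aligned}
\label{eq:graded}
\end{equation}
\end{definition}

\begin{proposition}\label{prop:impl}
The controller \eqref{eq:graded} is $1$-step implementable with gain $1$.
\end{proposition}
\begin{proof}
Write $K_i(s)=\sum_{k=0}^{n-1}\kappa_{ik}s^k$, so that $A_k=\diag_i(\kappa_{ik})L$. This matrix has zero row sums and the sparsity pattern of $L$. Moreover, $\|L\|_\infty\le2$ and $0<\kappa_{ik}\le K_i(1)\le\delta_ie^{2\delta_i^2}\le1/2$.
\end{proof}

Each $A_k$ is thus a Laplacian of the measurement graph, as in conventional consensus.

\section{Main Results}\label{sec:main}
We begin with scalable stability, continue with convergence rate and robustness, and end with designs that use no labels. The analysis is expressed in terms of
\[
g_i(s)=s^n/K_i(s)
\]
and rests on three lemmas. The first reduces consensus to nonsingularity of a matrix.

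\begin{lemma}\label{lem:test}
Consider \eqref{eq:graded} under Assumption~\ref{ass:tree}.
\begin{enumerate}
\item[(i)] Let $0\le\rho\le\frac12\min_{i\in\V}\delta_i^n$. If $L+\diag(g_i(s))$ is nonsingular for all $s\neq0$ with $\re s\ge-\rho$, then the nominal closed loop achieves consensus with rate $\rho$.
\item[(ii)] If $L+\diag((1+\Delta_i(s))g_i(s))$ is nonsingular for all $s\neq0$ with $\re s\ge0$, then the agents \eqref{eq:pert} achieve consensus.
\end{enumerate}
\end{lemma}

The second describes a null vector on the roots.

\begin{lemma}\label{lem:root}
Let $m\in R$ and $R'=R\setminus\{m\}$. Suppose that complex vectors $f,v$ satisfy $(L+\diag(f_i))v=0$, $v_R\ne0$ and $h(R')\max_{i\in R'}|f_i|\le1/10$. Then
\[
f_m+\sum_{i\in R'}\pi_if_iw_i=0
\]
for some $\pi_i>0$ and $w_i\in\mathbb C$ with $\sum_{i\in R'}\pi_i\le h(R')$ and $|w_i-1|\le1/9$.
\end{lemma}

The third explains the choice of $K_i$. Its zeros are so far apart that two functions $g_i,g_m$ of comparable magnitude differ in phase by little more than $\pi/2$, whatever the order $n$.

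\begin{lemma}\label{lem:g}
Let $s\ne0$ and $\re s\ge-\frac12\min_{i\in\V}\delta_i^n$. For $i,m\in\V$, the values $g_i=g_i(s)$ have the following properties.
\begin{enumerate}
\item[(i)] $0<|g_i|\le|s|/\delta_i$, $\ |g_i-s/\delta_i|\le2\delta_i$, and
\[
\re g_i\ge-3\min(\delta_i,|s|^{1/2}).
\]
\item[(ii)] If $\gamma_m\le\gamma_i$, then $|g_i|\le(\delta_m/\delta_i)|g_m|$.
\item[(iii)] If $\gamma_m\le\gamma_i$, $\im s\ge0$ and $|g_i/g_m|>\gamma_m$, then
\[
0\le\arg(g_i/g_m)\le\pi/2+1/4 .
\]
\end{enumerate}
\end{lemma}

\subsection{Scalable stability with one hop}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:tree} hold, let $H$ be an exit bound for $L$, and let
\begin{equation}
0<\gamma_i\le\frac1{20H(i)}\quad\text{for all } i\in\V .
\label{eq:gamma}
\end{equation}
Then graded consensus achieves consensus with rate $\rho=\frac12\min_{i\in\V}\gamma_i^{5n}$.
\end{theorem}
\begin{proof}
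The largest label in a nonempty transient set $S$ is at least $|S|$. Therefore \eqref{eq:gamma} gives
\begin{equation}
h(S)\min_{i\in S}\gamma_i\le1/20 .
\label{eq:key}
\end{equation}
This is the only use of the labels.

By Lemma~\ref{lem:test}, it suffices to exclude that $(L+\diag(g_i(s)))v=0$ with $\|v\|_\infty=1$, $s\ne0$ and $\re s\ge-\rho$. Suppose that such a pair exists. By conjugation we may take $\im s\ge0$. Row $i$ reads
\begin{equation}
(1+g_i)v_i=[Pv]_i .
\label{eq:row}
\end{equation}
Put $\tau=|s|^{1/6}$ and $S_0=\{i\in\V:\gamma_i>\tau\}$.

\emph{Step 1: if $R\subset S_0$, then $v_R=0$.}
Choose $m\in R$ with the smallest $\gamma_m$. By Lemma~\ref{lem:g}(i), every $i\in R$ has $|g_i|\le\tau^6/\gamma_m^5<\gamma_m$. By \eqref{eq:key}, $h(R')\gamma_m\le1/20$. If $v_R\neq0$, then Lemma~\ref{lem:root} applies and yields
\begin{equation}
1+\sum_{i\in R'}\pi_iz_iw_i=0,\qquad z_i=g_i/g_m ,
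\label{eq:sum}
\end{equation}
where $|\arg w_i|\le\arcsin(1/9)<1/8$. Multiply \eqref{eq:sum} by $e^{-\ii\pi/4}$. By Lemma~\ref{lem:g}(iii), each term with $|z_i|>\gamma_m$ then has its argument in $[-\frac\pi4-\frac18,\frac\pi4+\frac38]$, so its real part is positive. The terms with $|z_i|\le\gamma_m$ have total modulus at most $\frac{10}9\gamma_mh(R')\le\frac1{18}$. The real part of the left-hand side is thus at least $\cos\frac\pi4-\frac1{18}>0$, a contradiction.

\emph{Step 2: agents outside $S_0$ attenuate.}
Let $i\notin S_0$. Since $\gamma_i\le\min(\tau,1/20)$, we have $|s|/\delta_i\ge\tau$ and $\delta_i\le\min(\tau,\tau^2)/8000$. Lemma~\ref{lem:g}(i) gives $|g_i|\ge\tau-2\delta_i\ge0.9\tau$ and
\[
|1+g_i|^2\ge1-6\delta_i+0.81\tau^2\ge1+\tau^2/2 .
\]
By \eqref{eq:row}, $|v_i|\le b:=(1+\tau^2/2)^{-1/2}<1$.

\emph{Step 3: the other agents cannot make up the loss.}
Define
\begin{equation}
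S=\begin{cases}S_0\setminus R&\text{if }R\subset S_0,\\ S_0&\text{otherwise.}\end{cases}
\label{eq:S}
\end{equation}
This set is transient, and Steps 1 and 2 give $|v_i|\le b$ outside it. As $\|v\|_\infty=1$, it is nonempty. Hence $\tau<1/20$, which implies $b\le1-\tau^2/5$. Also, \eqref{eq:key} gives $h(S)\le1/(20\tau)$.

Let $y_i=|v_i|$. By Lemma~\ref{lem:g}(i), $|1+g_i|\ge1-3\tau^3$. Taking moduli in \eqref{eq:row} therefore gives $[Ly]_i\le3\tau^3$. Applying \eqref{eq:exit} to $y$, we obtain for every $i\in S$
\[
y_i\le b+3\tau^3h(S)\le1-\frac{\tau^2}5+\frac{3\tau^2}{20}<1 .
\]
This contradicts $\|v\|_\infty=1$.
\end{proof}

Together with Lemma~\ref{lem:H} and Proposition~\ref{prop:impl}, the theorem gives the following.

\begin{corollary}\label{cor:all}
For every $n\geq2$, graded consensus with the averaging Laplacian and
\[
\gamma_i=\frac1{20\,i^{\,i+1}}
\]
is $1$-step implementable with gain $1$. It is scalably stable over all directed graphs with a spanning tree, for every assignment of distinct labels.
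\end{corollary}

\begin{rem}\label{rem:rate}
For $\V=\{1,\dots,N\}$ and equality in \eqref{eq:gamma}, the rate is $\frac12(20H(N))^{-5n}$. This is $e^{-O(nN\log N)}$ in Corollary~\ref{cor:all}. If the design is made for degrees at most a fixed $d$, it is $e^{-O(nN)}$. If it is made for balanced graphs with such degrees, it is the inverse polynomial $\frac12(40dN^2)^{-5n}$. The constants have not been optimized.
\end{rem}

\subsection{A faster design for undirected graphs}
On undirected graphs, the exponent of $N$ can be reduced to two for every order. We now use the unnormalized Laplacian $\diag(d_i)-W$ and let agent~$1$ act as a leader.

\begin{theorem}\label{thm:und}
Let the graph be undirected and connected, with $1\in\V$ and largest label $M$. Put $\varepsilon_i=1/(32ni^2)$. Let $u_1=u_{{\rm ref},1}$ and, for $i\ne1$,
\begin{equation}
u_i=u_{{\rm ref},i}-\big(\tfrac{\rm d}{{\rm d}t}+\varepsilon_i\big)^{n-1}\sum_jW_{ij}(x_i-x_j).
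\label{eq:und}
\end{equation}
This feedback is $1$-step implementable with gain $2\max_id_i$, and it achieves consensus with rate $1/(64nM^2)$.
\end{theorem}
\begin{proof}
The coefficients of $(s+\varepsilon_i)^{n-1}$ are at most one, which proves the first claim.

Let $\bar L$ be $\diag(d_i)-W$ without the row and column of agent~$1$. In the coordinates $x_1$ and $x_i-x_1$, the closed loop splits into $n$ integrators and an error system with characteristic matrix $s^nI+\diag((s+\varepsilon_i)^{n-1})\bar L$. Suppose that this matrix has a null vector $v$ with $\|v\|_2=1$ at a point with $\re s\ge-\varepsilon_M/2$. Put $y_i=s/(s+\varepsilon_i)$ and $\mu=v^*\bar Lv$. Dividing row $i$ by $(s+\varepsilon_i)^{n-1}$ and multiplying by $v^*$ gives
\begin{equation}
s+\mu=\sum_is(1-y_i^{n-1})|v_i|^2 .
\label{eq:form}
\end{equation}
We have $|y_i|\le1$ and $|s||1-y_i|=\varepsilon_i|y_i|\le\varepsilon_i$. Hence $|s(1-y_i^{n-1})|\le\min(2|s|,n\varepsilon_i)$, and
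\[
\sum_i|s(1-y_i^{n-1})|\le\int_0^\infty\!\!\min\Big(2|s|,\frac1{32\xi^2}\Big){\rm d}\xi=\frac{\sqrt{|s|}}2 .
\]

Set $v_1=0$, so that $\mu$ is the sum of $|v_a-v_b|^2$ over all edges $\{a,b\}$. Summing along a simple path from $i$ to $1$ and using Cauchy--Schwarz gives the discrete Agmon inequality
\[
|v_i|^2\le\sum_{\{a,b\}\in\text{path}}|v_a-v_b|(|v_a|+|v_b|)\le2\sqrt\mu .
\]
Thus \eqref{eq:form} implies $|s+\mu|^2\le\mu|s|$.

The same path gives $|v_i|^2\le N\mu$, so $\mu\ge N^{-2}\ge M^{-2}$. In particular $\re s\ge-\mu/4$, and
\[
|s+\mu|^2\ge|s|^2+\mu^2/2\ge\mu|s|+\mu^2/4 .
\]
This is a contradiction. All poles of the error system therefore satisfy $\re s<-\varepsilon_M/2$.
\end{proof}

\subsection{Robustness on directed graphs}
If the gains of consecutive labels are spread further apart, graded consensus tolerates large model errors on every graph.

\begin{theorem}\label{thm:rob}
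Let Assumption~\ref{ass:tree} hold, let $H$ be an exit bound for $L$, and let $0\le\eta<1$. Put
\[
\theta_i=\frac{1-\eta}{20H(i)},\qquad\gamma_i=\theta_1\theta_2\cdots\theta_i .
\]
Then the agents \eqref{eq:pert} achieve consensus under \eqref{eq:graded} whenever $\|\Delta_i\|_{\mathcal H_\infty}\le\eta$ for all $i$.
\end{theorem}
\begin{proof}
Let $\beta=1-\eta$. Fix $s\ne0$ with $\re s\ge0$ and put $f_i=(1+\Delta_i(s))g_i(s)$, so that $\beta|g_i|\le|f_i|\le2|g_i|$. By Lemma~\ref{lem:test}, it suffices to exclude that $(L+\diag(f_i))v=0$ with $\|v\|_\infty=1$. Suppose that such a $v$ exists.

Lemma~\ref{lem:g}(ii) gives
\begin{equation}
|g_i|\le\theta_j^5|g_j|\qquad\text{for } i<j .
\label{eq:sep}
\end{equation}
Since $\theta_i$ is nonincreasing, $S_0=\{i\in\V:|g_i|\le\theta_i\}$ is an initial segment of $\V$. For transient $T$, write $E(T)=h(T)\max_{i\in T}|f_i|$. Then
\begin{align}
E(T)&\le1/10&&\text{if }T\subset S_0,\label{eq:E1}\\
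E(T)&\le\beta|g_m|/10&&\text{if }\max T<m\in\V.\label{eq:E2}
\end{align}
Indeed, for nonempty $T$ we have $E(T)\le2H(j)\theta_j$ with $j=\max T$ in the first case, and $E(T)\le2H(m)\theta_m^5|g_m|$ in the second.

If $R\subset S_0$ and $v_R\ne0$, then \eqref{eq:E1} allows us to apply Lemma~\ref{lem:root} with $m=\max R$. With \eqref{eq:E2} it gives $\beta|g_m|\le|f_m|\le\frac{10}9E(R')\le\beta|g_m|/9$, which is impossible. Hence, if the transient set $S$ is defined from $S_0$ by \eqref{eq:S}, then $v$ vanishes on $S_0\setminus S$. By \eqref{eq:exit},
\begin{equation}
v_S=\Pi v_{\V\setminus S}+r,\qquad\|r\|_\infty\le E(S)\le1/10 .
\label{eq:r}
\end{equation}
It follows that some $j\notin S_0$ has $|v_j|\ge9/10$.

Now let $m$ be the smallest label outside $S_0$. Then $|g_m|>\theta_m$, and since $\theta_m\le\beta/20$,
\begin{equation}
\delta_m\le\theta_m^2\le\beta|g_m|/20 .
\label{eq:small}
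\end{equation}
For $j>m$, \eqref{eq:sep} gives $|f_j|\ge\beta\theta_m^{-4}\ge20\theta_m^{-3}$. Row $j$ then gives $|v_j|\le1/(|f_j|-1)\le\theta_m^2$. Consequently, $|v_m|\ge9/10$.

Substituting \eqref{eq:r} into row $m$ yields
\[
(1+f_m)v_m=\sum_{j\notin S}p_jv_j+P_{m,S}\,r,
\]
where $p=P_{m,\V\setminus S}+P_{m,S}\Pi$ is a probability vector. The terms with $j<m$ vanish, so \eqref{eq:E2} and \eqref{eq:small} give
\[
|1-p_m+f_m|\,|v_m|\le\theta_m^2+E(S)\le\tfrac3{20}\beta|g_m| .
\]
On the other hand, $1-p_m\ge0$ and $\re g_m\ge-3\delta_m$ imply $|1-p_m+g_m|\ge|g_m|-3\delta_m$. Therefore
\[
|1-p_m+f_m|\ge\beta|g_m|-3\delta_m\ge\tfrac{17}{20}\beta|g_m| .
\]
The last two displays contradict $|v_m|\ge9/10$.
\end{proof}

With the averaging Laplacian and $H(m)=m^{m+1}$, one design thus has margin $\eta$ on every graph with a spanning tree. The value $\eta=1$ cannot be reached, since $\Delta_i=-1$ makes \eqref{eq:pert} degenerate. Our uncertainty acts on each agent separately, while \cite{HT} allows full uncertainty blocks for symmetric Laplacians.

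\subsection{The number of hops needed without labels}
Call a design \emph{homogeneous} if the gains of each agent are determined by the unlabeled graph within a fixed distance of that agent. Serial consensus with averaging Laplacians is an example.

We need only one consequence of this property. Let $Z$ be the cyclic shift. On all large directed rings ($W=Z$), or on all large undirected rings ($W=Z+Z^{-1}$), a homogeneous design has $A_k=a_k(Z)$ for Laurent polynomials $a_k$ that do not depend on $N$. If the design is $q$-step implementable, then $a_k(1)=0$. The exponents of $a_k$ lie in $[0,q]$ in the directed case and in $[-q,q]$ in the undirected case.

\begin{theorem}\label{thm:hom}
The least $q$ for which a homogeneous, $q$-step implementable design with bounded gain is scalably stable equals
\begin{enumerate}
\item[(i)] $n$ over the directed graphs with a spanning tree;
\item[(ii)] $\lceil n/2\rceil$ over the connected undirected graphs.
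\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For (i), this is the result of~\cite{HT}. For (ii), let $L$ be the averaging Laplacian, and choose the closed loop $\Psi(s,L)X=U_{\rm ref}$ with
\[
\Psi(s,\lambda)=(s^2+\lambda s+\lambda)^{\lfloor n/2\rfloor}(s+\lambda)^{n-2\lfloor n/2\rfloor}.
\]
Each $A_k$ is then a fixed polynomial in $L$ of degree at most $\lceil n/2\rceil$ with no constant term. The design is therefore homogeneous and $\lceil n/2\rceil$-step implementable, with a gain that depends only on $n$.

The matrix $L$ is similar to a symmetric positive semidefinite matrix and has a simple zero eigenvalue. Since $\Psi(\cdot,\lambda)$ is Hurwitz for $\lambda>0$, the polynomial $\det\Psi(s,L)$ is $s^n$ times a Hurwitz polynomial. Consensus follows as in the last paragraph of the proof of Lemma~\ref{lem:test}.

\emph{Lower bounds.} Consider a design that achieves consensus on all large rings of one of the two kinds. If $a_0\equiv0$, every position vector at rest is an equilibrium, so $a_0\not\equiv0$. Let $\nu_k\in\{1,2,\dots,\infty\}$ be the order of the zero of $a_k$ at $1$. Then $\nu_0\le q$ in the directed case and $\nu_0\le2q$ in the undirected case. It remains to prove $\nu_0\ge n$, which we do by a Newton polygon argument.

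Suppose that $\nu_0<n$. Then $\alpha=\min_k\nu_k/(n-k)$ lies in $(0,1)$. Write $\alpha=p/r$ in lowest terms, so that $r\ge2$. Every minimizing $k$ has $n-k=rl_k$ and $\nu_k=pl_k$ for an integer $l_k\ge1$. For these $k$, write $a_k(e^{\ii\phi})=c_k(\ii\phi)^{\nu_k}(1+O(\phi))$ with $c_k\ne0$, and let $Q(y)=1+\sum_kc_ky^{l_k}$.

For $\phi=\pm2\pi/N$, the roots of $s^n+\sum_{k<n}a_k(e^{\ii\phi})s^k$ are poles of a Fourier mode orthogonal to $\one$. Substitute $s=|\phi|^\alpha\sigma$ and divide by $|\phi|^{\alpha n}$. As $N\to\infty$, the resulting monic polynomial in $\sigma$ converges coefficientwise to
\[
\sigma^nQ\big((\pm\ii)^p\sigma^{-r}\big).
\]
The polynomial $Q$ has a root $y_0\neq0$, so every solution of $\sigma^r=(\pm\ii)^p/y_0$ is a root of the corresponding limit.

If $r\ge3$, each sign gives $r$ equally spaced points on a circle about the origin. If $r=2$, then $p=1$, and the two signs together give four equally spaced points. In both cases one point has positive real part. By continuity of roots, every sufficiently large ring has a pole in the open right half plane, a contradiction.
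\end{proof}

\begin{rem}\label{rem:vanish}
The proof also shows that the gains of graded consensus have to decay. Suppose that the laws $u_i=-K_i(\frac{\rm d}{{\rm d}t})[Lx]_i$, with $\deg K_i<n$ and uniformly bounded coefficients, achieve consensus on every labeled directed ring. Then $K_i(0)\to0$. Otherwise, a subsequence of the $K_i$ converges to some $K$ with $K(0)\ne0$. The homogeneous design $K$ has $\nu_0=1<n$, so it has a pole with positive real part on some ring. That pole persists on a ring of the same size whose labels lie far out in the subsequence.
\end{rem}

\section{Examples}\label{sec:ex}
\subsection{Third-order consensus on a string}
In~\cite{HT}, a conventional third-order controller on a bidirectional string with a leader becomes unstable when the $13$th agent joins. Serial consensus repairs this by using three hops. By Theorem~\ref{thm:hom}, two hops suffice on undirected strings without labels.

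With the labels $1,\dots,N$, Theorem~\ref{thm:und} shows that the one-hop law \eqref{eq:intro} has rate $1/(192N^2)$ for every $N$. For comparison, the Laplacian $\diag(d_i)-W$ of the undirected path has the eigenvalue $2-2\cos(\pi/N)\le\pi^2/N^2$. Serial consensus with this Laplacian therefore converges no faster in order of $N$.

\subsection{Model errors on a directed ring}
Take serial consensus with all $L_k=I-Z$, and give every agent the constant error $\Delta_i=\eta\in(0,1)$. The poles associated with an eigenvalue $\lambda$ of $I-Z$ solve $(s+\lambda)^n=-\eta s^n$. One of them is
\[
s=-\frac{\lambda}{1-\zeta},\qquad\zeta=\eta^{1/n}e^{\ii\pi/n}.
\]
Let $\psi=-\arg(1-\zeta)\in(0,\pi/2)$. The eigenvalue $\lambda=1-e^{-2\pi\ii/N}$ has argument $\pi/2-\pi/N$, so $\re s>0$ as soon as $N>\pi/\psi$. For $n=2$ we have $\psi=\arctan\sqrt\eta$, and a common mass error of $1\%$ destabilizes every ring with $N\ge32$. The design of Theorem~\ref{thm:rob} achieves consensus on all these rings.

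\subsection{A slow directed graph}
The factor $N\log N$ in the exponent in Remark~\ref{rem:rate} also occurs for serial consensus. Let agent $N$ measure nobody, let agent $i<N$ measure $1,\dots,i-1$ and $i+1$, and let $L$ be the averaging Laplacian. Define $y_1=0$, $y_2=\kappa>0$ and
\[
y_{i+1}-y_i=\sum_{j<i}(y_i-y_j),\qquad2\le i<N,
\]
with $\kappa$ chosen so that $y_N=1$. The right-hand side is at least $(i-1)(y_i-y_{i-1})$, so $\kappa\le1/(N-2)!$.

On $S=\{1,\dots,N-1\}$, the vector $e=\one-y_S$ is positive and satisfies $L_Se=(\kappa,0,\dots,0)^T\le\kappa e$. The Perron root of $P_S$ therefore lies in $[1-\kappa,1)$, and $L$ has an eigenvalue in $(0,\kappa]$. Serial consensus with $L_k=L$ thus has a nonzero pole of modulus at most $1/(N-2)!$.

\section{Conclusion}\label{sec:con}
When the agents have distinct labels, static feedback of nearest-neighbor relative measurements achieves scalable consensus of any order on all directed graphs with a spanning tree. It can also be made robust to agent-wise model errors, with a margin independent of the graph. For homogeneous designs, the exact requirement is $n$ hops on directed graphs and $\lceil n/2\rceil$ on undirected graphs.

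The one-hop designs pay for their locality with small gains, and on well-connected graphs their guaranteed rates are far below that of serial consensus. Remark~\ref{rem:vanish} shows that some decay of the gains is unavoidable for laws of this form. We have not determined the slowest possible decay, nor have we bounded transients.

\appendix
\emph{Proof of Lemma~\ref{lem:H}.}
Let $S$ be transient with $|S|=m\ge1$. From any agent in $S$, a shortest chain that leaves $S$ has at most $m$ steps. Its last agent in $S$ has at least one neighbor outside $S$ and at most $m-1$ inside, so the Markov chain leaves $S$ from there with probability at least $1/m$. The earlier agents have all their neighbors in $S$, so each earlier step also has probability at least $1/m$. Thus $S$ is left within $m$ steps with probability at least $m^{-m}$ from every starting point, which gives (i). For (ii), bound each of these probabilities below by $1/d$.

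For (iii), let $y_S=L_S^{-1}\one$ and $y=0$ outside $S$, so that $\max_iy_i=h(S)$. Since the graph is balanced,
\[
\sum_{i\in S}d_iy_i=\sum_{i,j}W_{ij}y_i(y_i-y_j)=\tfrac12\sum_{i,j}W_{ij}(y_i-y_j)^2 .
\]
The left-hand side is at most $dm\,h(S)$. By Cauchy--Schwarz along a shortest chain from a maximizer of $y$ out of $S$, the right-hand side is at least $h(S)^2/(2m)$. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:test}.}
In case (i), put $\Delta_i=0$. Let $F_i=(1+\Delta_i)^{-1}$, let $\chi_i$ be the characteristic polynomial of its minimal realization, and let $f_i=g_i/F_i$. The characteristic polynomial of the closed loop is
\begin{multline*}
\Big(\prod_i\chi_i\Big)\det\big(s^nI+\diag(F_iK_i)L\big)\\
=\Big(\prod_i\chi_iF_iK_i\Big)\det\big(L+\diag(f_i)\big).
\end{multline*}
The factors $\chi_iF_iK_i$ do not vanish in the half plane under consideration, so the only possible pole there is $s=0$. As $s\to0$,
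\[
\det(L+\diag(f_i))=s^n\sum_i\frac{\det L_{\V\setminus\{i\}}}{F_i(0)K_i(0)}+O(s^{n+1}).
\]
Here $F_i(0)K_i(0)>0$. By the matrix-tree theorem, the minors are nonnegative, and they are positive for $i\in R$. Hence there are exactly $n$ poles at the origin.

The states in which all agents agree and all filter states vanish form an $n$-dimensional invariant subspace with nilpotent dynamics. This subspace accounts for all poles at the origin, so the quotient system is exponentially stable. Its state tends to zero when $u_{\rm ref}(t)\to0$, and each $x_i^{(k)}-x_j^{(k)}$ is a linear function of that state. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:root}.}
Roots measure only roots, so $(L_R+\diag(f_i)_R)v_R=0$. The matrix $L_R$ is the Laplacian of a strongly connected graph, and has a positive left null vector $(\pi_i)_{i\in R}$ with $\pi_m=1$. Thus $\sum_{i\in R}\pi_if_iv_i=0$, which settles the case $R'=\emptyset$.

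Otherwise, $\pi_{R'}^TL_{R'}=P_{m,R'}$, so
\[
\sum_{i\in R'}\pi_i=P_{m,R'}L_{R'}^{-1}\one\le h(R').
\]
The set $R'$ can only be left through $m$, so \eqref{eq:exit} gives $|v_i-v_m|\le\|v_R\|_\infty/10$ for $i\in R'$. Hence $|v_m|\ge\frac9{10}\|v_R\|_\infty>0$, and $w_i=v_i/v_m$ has the stated properties. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:g}.}
(i) We have $g_i=(s/\delta_i)\prod_{k=2}^ny_k$ with $y_k=s/(s+\delta_i^k)$. Since $\re s\ge-\delta_i^k/2$, we have $|y_k|\le1$ and $|s||1-y_k|=\delta_i^k|y_k|\le\delta_i^k$. Using $|1-\prod_ky_k|\le\min(2,\sum_k|1-y_k|)$, we get
\[
|g_i-s/\delta_i|\le2\min(|s|/\delta_i,\delta_i).
\]
Moreover, $\re(s/\delta_i)\ge-\min(|s|/\delta_i,\delta_i)$ because $n\ge2$. This minimum is at most $\min(\delta_i,|s|^{1/2})$, and the claims follow.

(ii) Write
\[
\frac{g_i}{g_m}=\frac{\delta_m}{\delta_i}\prod_{k=2}^nb_k,\qquad b_k=\frac{s+\delta_m^k}{s+\delta_i^k}.
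\]
Since $\re(s+\delta_m^k)>0$ and $\delta_i\ge\delta_m$, we have $|b_k|\le1$.

(iii) Put $\gamma=\gamma_m$. All factors in the last display have modulus at most one, so each has modulus greater than $\gamma$. In particular, $\delta_i<\gamma^4$. As $\im s\ge0$,
\[
0\le\arg b_k\le\arg(1+s/\delta_m^k)<\pi/2 .
\]
We will use that $|\arg(1+z)|\le\frac\pi2|z|$ for $|z|<1$. Let $l$ be the smallest $k\in\{2,\dots,n\}$ with $|s|\ge\gamma\delta_m^k$, and let $l=n+1$ if there is none.

For $2\le k<l$ we have $|s|/\delta_m^k<\gamma\delta_m^{l-1-k}$. The arguments of these $b_k$ therefore sum to at most $\pi\gamma$.

If $l\le n$, then $|b_l|>\gamma$ gives
\[
|s+\delta_i^l|\le|s+\delta_m^l|/\gamma\le2|s|/\gamma^2,
\]
so $\delta_i^l\le3|s|/\gamma^2$. For $k>l$, the inequality $|s+\delta_i^k|\ge|s|$ then yields
\[
|b_k-1|\le\delta_i^k/|s|\le3\delta_i^{k-l}/\gamma^2 .
\]
These bounds sum to at most $6\gamma^2$, so the corresponding arguments sum to at most $3\pi\gamma^2$.

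Adding the contribution of $b_l$, if present, the total argument is at most $\pi/2+\pi\gamma+3\pi\gamma^2<\pi/2+1/4$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{TBS} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, 2023. arXiv:2203.11708.

\bibitem{Herman} I.~Herman, D.~Martinec, J.~J.~P. Veerman, and M.~Sebek, ``Stability of a circular system with multiple asymmetric Laplacians,'' \emph{IFAC-PapersOnLine}, 2015.

\bibitem{Seo} J.~H. Seo, H.~Shim, and J.~Back, ``Consensus of high-order linear systems using dynamic output feedback compensator: Low gain approach,'' \emph{Automatica}, vol.~45, no.~11, pp.~2659--2664, 2009.

\bibitem{HT} J.~Hansson and E.~Tegling, ``A closed-loop design for scalable high-order consensus,'' arXiv:2304.12064, 2023.

\bibitem{HTperf} J.~Hansson and E.~Tegling, ``Closed-loop design for scalable performance of vehicular formations,'' arXiv preprint, 2024.

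\bibitem{HTcomp} J.~Hansson and E.~Tegling, ``Compositional design for time-varying and nonlinear coordination,'' arXiv:2504.07226, 2025.

\bibitem{SS} L.~Scardovi and R.~Sepulchre, ``Synchronization in networks of identical linear systems,'' \emph{Automatica}, vol.~45, no.~11, 2009.

\bibitem{Liu} D.~Nojavanzadeh, Z.~Liu, A.~Saberi, and A.~A. Stoorvogel, ``Scale-free collaborative protocol design for synchronization of homogeneous and heterogeneous discrete-time multi-agent systems,'' arXiv:2004.09498, 2020.

\bibitem{Li} Z.~Li, G.~Wen, Z.~Duan, and W.~Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~4, 2015.

\bibitem{FF} M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~417--425, 1958.

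\bibitem{Wan} Y.~Wan, S.~Roy, A.~Saberi, and A.~A. Stoorvogel, ``The design of multi-lead-compensators for stabilization and pole placement in double-integrator networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.

\bibitem{LS} A.~Locatelli and N.~Schiavoni, ``Two fault-tolerant control problems for multiple-integrator networks,'' \emph{Int. J. Robust Nonlinear Control}, author manuscript, 2014.

\bibitem{KD} M.~E. Khatir and E.~J. Davison, ``Decentralized control of a large platoon of vehicles using non-identical controllers,'' in \emph{Proc. American Control Conf.}, 2004.
\end{thebibliography}
\end{document}
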